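# On generic second-order conditions along rays and parabolas

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that, for almost every linear perturbation of a lower semicontinuous function on $\mathbb R^N$, the parabolic second-order necessary condition of Ben-Tal and Zowe is sufficient for an isolated minimizer of order 2 at every prox-regular stationary point. If the function is also strictly differentiable at the point, the lower Peano derivatives along rays suffice. Neither semi-algebraicity nor second-order regularity is assumed. The main step shows that every closed convex function is parabolically regular for almost every subgradient. We give an application to $C^2$ problems with an arbitrary closed convex constraint set under Robinson's condition. Examples show that the perturbation, the prox-regularity and, for rays, the differentiability cannot be omitted.

**Keywords** Peano derivative · Parabolic derivative · Parabolic regularity · Prox-regular function · Isolated minimizer of order 2 · Generic optimality conditions

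**Mathematics Subject Classification (2020)** 49J52 · 49K10 · 90C46 · 26B25

## 1 Introduction and preliminaries

A second-order test for a minimum is easiest to apply when it examines one curve at a time. The tests along rays [3,5,14] and along parabolas [4,9,16] are of this kind. They give necessary conditions for every function. For nonsmooth problems they are not sufficient, even with strict inequalities, because the function may decrease along a path which slips between the test curves. Sufficiency has therefore been obtained either for special classes of problems [3,6,14,17] or by examining further paths [15,18,21].

Our aim is to show that, for prox-regular functions, the parabolic test fails only for a null set of linear perturbations (see Theorem 5). The same holds for the test along rays at points of strict differentiability.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $S$ for the unit sphere and $B(x,r)$ for a closed ball. The Lebesgue measure of a set $X$ is $|X|$, and $\operatorname{Var}(\nu;X)$ is the total variation of a measure $\nu$ on $X$. The symbol $\partial_e^2$ denotes the second distributional derivative along a vector $e$. For $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ and $v\in\mathbb R^N$ we put
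$$f_v=f-\langle v,\cdot\rangle .$$

Let $g(x)$ be finite. The point $x$ is *stationary* for $g$ if $g(y)\ge g(x)+o(\|y-x\|)$. It is an *isolated minimizer of order 2* if $g(y)\ge g(x)+c\|y-x\|^2$ near $x$ for some $c>0$. We use three lower derivatives:
$$g''_R(x;h)=\liminf_{t\downarrow0}\frac{g(x+th)-g(x)}{t^2/2},$$
$$g''_B(x;h,z)=\liminf_{t\downarrow0,\ z'\to z}\frac{g(x+th+\frac12t^2z')-g(x)}{t^2/2},$$
$$g''_E(x;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{g(x+th')-g(x)}{t^2/2}.$$
At a stationary point and in a critical direction, these are the lower Peano derivative of [3], the lower parabolic derivative of Ben-Tal and Zowe in the form of [21, Definition 13.59], and the second subderivative. When the corresponding first-order lower derivative is positive, they equal $+\infty$. Clearly
$$g''_E(x;h)\le\inf_z g''_B(x;h,z)\le g''_R(x;h),\tag{1}$$
and the compactness of $S$ gives
$$\liminf_{y\to x}\frac{g(y)-g(x)}{\|y-x\|^2/2}=\min_{h\in S}g''_E(x;h).\tag{2}$$

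Ginchev, Guerraggio and Rocca [14] asked for which classes of functions the positivity of $g''_R(x;\cdot)$ on $S$ forces a strict local minimum. This is the problem called "Theorem P" in [3]. They settled it for $C^{1,1}$ functions. Bednařík and Pastor extended their result to functions which are *ℓ-stable at $x$*, meaning that the lower Dini derivative satisfies $|g^\ell(y;h)-g^\ell(x;h)|\le \mathrm{const}\,\|y-x\|$ for all $y$ near $x$ and all $h\in S$.

**Theorem 1** ([3, Theorem 6]) *Let $g$ be continuous near $x$ and ℓ-stable at $x$. Then $x$ is an isolated minimizer of order 2 if and only if $g''_R(x;h)>0$ for all $h\in S$.*

The analogous question for parabolas leads to the following notion [21, Definition 13.65].

**Definition 1** A function $g$ is *parabolically regular* at a stationary point $x$ if
$$g''_E(x;h)=\inf_z g''_B(x;h,z),\quad\forall h\in\mathbb R^N.$$

This property has been verified for structured problems, such as those built from piecewise linear-quadratic functions, $C^2$-cone reducible sets or second-order regular sets [6,7,17,21]. It can fail for convex functions.

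**Definition 2** ([19]) A stationary point $x$ of a lower semicontinuous function $g$ is *prox-regular* if there are $\varepsilon,r>0$ such that
$$g(y')\ge g(y)+\langle p,y'-y\rangle-\tfrac r2\|y'-y\|^2$$
whenever $y,y'\in B(x,\varepsilon)$, $g(y)<g(x)+\varepsilon$, and $p$ is a limiting subgradient of $g$ at $y$ with $\|p\|<\varepsilon$.

All stationary points are prox-regular when $g$ is *weakly convex*, by which we mean that $g$ is locally the sum of a closed convex function and a $C^2$ function. This class contains the $C^{1,1}$ functions and the compositions of finite convex functions with $C^{1,1}$ mappings.

Generic second-order conditions go back to Spingarn and Rockafellar [22], who treated smooth nonlinear programs. The closest result to ours is due to Drusvyatskiy, Ioffe and Lewis.

**Theorem 2** ([10, Corollary 4.8]) *Let $f$ be lower semicontinuous and semi-algebraic. For almost every $v$, each stationary point of $f_v$ is prox-regular and admits an analytic identifiable manifold, and each local minimizer of $f_v$ is an isolated minimizer of order 2.*

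The identifiable manifold reduces the problem to a smooth one, and a generic test of parabolic type is derived from it in [10]. Without semi-algebraicity such manifolds need not exist for almost every $v$, even for convex functions (see Sect. 3). Our proof is therefore of a different kind.

We will use the following two results. The first is Alexandrov's theorem.

**Theorem 3** ([11, Sects. 6.3 and 6.4], [21, Theorem 13.51]) *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex. Its distributional Hessian is a positive semidefinite Radon measure. Let $\varphi''$ be the density of its absolutely continuous part. For almost every $u$, with $H=\varphi''(u)$, we have, as $w\to0$,*
$$D_u(w):=\varphi(u+w)-\varphi(u)-\langle\varphi'(u),w\rangle=\tfrac12\langle Hw,w\rangle+o(\|w\|^2),\tag{3}$$
$$\partial\varphi(u+w)\subset\varphi'(u)+Hw+B(0,o(\|w\|)).\tag{4}$$

**Theorem 4** ([19], [21, Proposition 13.37]) *Let $g$ be lower semicontinuous and bounded below, and let $x$ be a prox-regular stationary point. For all sufficiently large $r$, the function $y'\mapsto\inf_y\{g(y)+\frac r2\|y-y'\|^2\}$ is differentiable near $x$.*

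## 2 Main result

The proof passes to a conjugate function $\varphi$. Formula (4) then provides curves $x+th+o(t)$ along which $g''_E(x;h)$ is attained, and the task is to replace $o(t)$ by $O(t^2)$. This requires a lower estimate of $D_u$ close to the kernel of $H$, where the error in (3) may exceed the main term. We obtain it in Proposition 1 by working on ellipsoids adapted to $\varphi$.

In Lemmas 1 and 2, $C_N$ stands for constants depending only on $N$.

**Lemma 1** *Let $U$ be a continuous function with compact support whose distributional Hessian is a finite measure, and let $U''$ be the density of its absolutely continuous part. For all $e\in\mathbb R^N$ and $\tau,\lambda>0$,*
$$\lambda\,\big|\{\|U''e\|>\lambda\}\big|\le C_N\big(\tau^{-1}\operatorname{Var}(\partial_e^2U;\mathbb R^N)+\tau\operatorname{Var}(\Delta U;\mathbb R^N)\big).$$

*Proof* The weak type inequality of Calderón and Zygmund [23, Chaps. II and III] states that
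$$\lambda\,|\{\|V''\|>\lambda\}|\le C_N\int|\Delta V|$$
for smooth $V$ with compact support. Suppose that $U$ is smooth, and take $V(y)=U(Py)$ with $P=(ee^T+\tau^2I)^{1/2}$. A change of variables gives
$$\tau\lambda\,|\{\|PU''P\|>\tau\lambda\}|\le C_N\int|\partial_e^2U+\tau^2\Delta U|.$$
Since $\|P^{-1}e\|\le1$ and $\|P^{-1}\|\le\tau^{-1}$, we have $\|U''e\|\le\tau^{-1}\|PU''P\|$. This proves the smooth case. In general, the Hessians of the mollifications of $U$ converge to $U''$ almost everywhere, and Fatou's lemma applies. □

The next lemma says that if one pure second derivative of a convex function is nearly constant, then the whole gradient is nearly affine in that direction.

**Lemma 2** *Let $\psi:\mathbb R^N\to\mathbb R$ be convex with $0\le\psi\le1$ on $B(0,4)$. Let $\|e\|\le1$ and $0<\beta\le1/4$. Suppose that*
$$\operatorname{Var}(\partial_e^2\psi-a\,dy;\,B(0,4))\le\beta$$
*for some $a\in\mathbb R$. Then, for every $\lambda>0$,*
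$$\big|\{y\in B(0,1):\|\psi''(y)e-\psi'(y+e)+\psi'(y)\|>\lambda\}\big|\le C_N\beta^{1/4}/\lambda.\tag{5}$$

*Proof* Put $r=\beta^{1/2}$ and $\nu=\partial^2_e\psi-a\,dy$. Let $\omega_r$ be a standard mollifier supported in $B(0,r)$, and set $\psi_r=\psi*\omega_r$ and $\sigma=\psi-\psi_r$.

On $B(0,3)$ the function $\psi$ is 1-Lipschitz. Its Hessian has variation at most $C_N$ there, as one sees by testing $\Delta\psi\ge0$ against a cut-off function. Moreover, $\partial_e^2\sigma=\nu-\nu*\omega_r$. Hence
$$\int_{B(0,2)}(|\sigma|+\|\sigma'\|)\le C_Nr,\quad \operatorname{Var}(\Delta\sigma;B(0,2))\le C_N,\quad\operatorname{Var}(\partial_e^2\sigma;B(0,2))\le2\beta.\tag{6}$$

By Taylor's formula for $\psi_r'$, the vector in (5) equals
$$\sigma''(y)e-\big(\sigma'(y+e)-\sigma'(y)\big)-\int_0^1(1-s)\,(\nu*\omega_r')(y+se)\,ds.$$
The last two terms have norms in $L^1(B(0,1))$ at most $C_Nr$ and $C_N\beta/r=C_Nr$, respectively. They are handled by Chebyshev's inequality.

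For the first term, take $U=\chi\sigma$, where $\chi$ is a fixed smooth function supported in $B(0,2)$ and equal to 1 near $B(0,1)$. By (6), the variations of $\partial_e^2U$ and $\Delta U$ are at most $C_Nr$ and $C_N$. Lemma 1 with $\tau=r^{1/2}=\beta^{1/4}$ finishes the proof. □

We now construct the ellipsoids. The construction is a version of the cap covering of Ewald, Larman and Rogers [12] and of Bárány and Larman [2]; see [13] for a use of this technique in nonsmooth analysis. The affine normalization of sections comes from the theory of the Monge–Ampère equation [8]. We put $\Lambda=4(N+1)$.

**Lemma 3** *For every $\eta>0$ there is $L=L(N,\eta)\ge1$ with the following property. Let $B$ be a ball of radius 1, let $\delta>0$ and $0<\rho\le1$, and let*
$$\Phi=\varphi+\delta\rho^{-2}\|\cdot\|^2,$$
*where $\varphi:\mathbb R^N\to\mathbb R$ is convex. Then there are countably many points $c_i$, invertible matrices $A_i$ and affine functions $\ell_i$ such that the ellipsoids $W_i=c_i+A_iB(0,1)$ and $W_i^*=c_i+A_iB(0,4)$ satisfy:*

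(a) *$0\le\Phi-\ell_i\le\Lambda\delta$ on $W_i^*$, and $W_i^*$ lies in a ball of radius $\rho\sqrt\Lambda$ with centre in $B$;*

(b) *no point belongs to more than $L$ of the sets $W_i^*$;*

(c) *for every $u\in B$ outside a set of measure at most $\eta$, the derivative $\Phi'(u)$ exists and there is $i$ such that $u\in W_i$ and*
$$\Phi(u+w)-\Phi(u)-\langle\Phi'(u),w\rangle\le\delta\quad\Longrightarrow\quad\|A_i^{-1}w\|\le L.$$

*Proof* For each $u\in B$ at which $\Phi$ is differentiable, let $l_u$ be the tangent affine function and put
$$\Sigma_u(s)=\{\Phi-l_u\le s\delta\}\subset B(u,\rho\sqrt s).$$
By John's ellipsoid theorem there are a point $m_u$ and an ellipsoid $E_u$ centred at 0 such that
$$m_u+E_u\subset\Sigma_u(1)\subset m_u+NE_u.$$
For $s\ge1$, convexity gives $\Sigma_u(s)-u\subset s(\Sigma_u(1)-u)$. Thus
$$\Sigma_u(s)-\Sigma_u(s)\subset2NsE_u.\tag{7}$$

Choose a maximal set $J$ of such points for which the ellipsoids $m_j+\frac12E_j$, $j\in J$, are disjoint. They lie in a ball of radius 2, so $J$ is countable and $\sum_j|E_j|\le4^N|B|$. Put $T_j=\Sigma_j(\Lambda)$.

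We claim that every $\Sigma_u(1)$ is contained in some $T_j$. By maximality, there are $j\in J$ and a point
$$y_0\in(m_u+\tfrac12E_u)\cap(m_j+\tfrac12E_j).$$
The affine function $a=l_u-l_j+\delta$ satisfies $a\ge\Phi-l_j\ge0$ on $\Sigma_u(1)$, and $a(y_0)\le2\delta$. Its nonnegativity on $m_u+E_u$ implies
$$|a(m_u+w)-a(m_u)|\le a(m_u),\quad\forall w\in E_u.$$
Hence $a(m_u)\le2a(y_0)\le4\delta$, and $a\le4(N+1)\delta$ on $m_u+NE_u$. The claim follows.

For $0<\theta<1$ put $T_j'=m_j+(1-\theta)(T_j-m_j)$. Then $T_j'+\theta E_j\subset T_j$ by convexity, and (7) gives
$$\sum_j|T_j\setminus T_j'|\le N\theta(2N\Lambda)^N4^N|B|.$$
Fix $\theta=\theta(N,\eta)$ so that the right-hand side is at most $\eta$. By (7), each $T_j'$ can be covered by at most $L_1(N,\eta)$ ellipsoids $c+\frac\theta8E_j$ with $c\in T_j'$. We take all these ellipsoids as the $W_i$, with $\ell_i=l_j$.

If $W_i$ comes from $j$ and $y\in W_i^*$, then $y+\frac\theta2E_j\subset T_j$. This gives (a). Property (c) follows from the claim and (7) for any $L\ge L_2:=16N\Lambda/\theta$. The exceptional set is $\bigcup_j(T_j\setminus T_j')$ together with a null set.

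To prove (b), suppose that $y$ lies in sets $W_i^*$ coming from $j$ and from $k$. For $w\in\frac\theta2E_j$ we have $y\pm w\in T_j$, so
$$\Phi(y+w)+\Phi(y-w)-2\Phi(y)\le2\Lambda\delta.$$
Since $y\in T_k$ and $\Phi\ge l_k$, it follows that $y+w\in\Sigma_k(4\Lambda)$. By (7), $E_j\subset L_2E_k$. Symmetrically, $E_k\subset L_2E_j$.

Fix $y$ and $j$. For all such $k$, the disjoint sets $m_k+\frac12E_k$ lie in $y+2N\Lambda L_2E_j$ and have measure at least $(2L_2)^{-N}|E_j|$. Therefore (b) holds with $L=L_1(4N\Lambda L_2^2)^N$. □

Now let $\varphi:\mathbb R^N\to\mathbb R$ be convex. At a point $u$ satisfying (3), with $H=\varphi''(u)$, we consider the inequality
$$t\langle Hq,w\rangle\le(1+\varepsilon)D_u(w)+t^2\big(\tfrac12\langle Hq,q\rangle+\varepsilon\big)+Ct^2\|w\|,\quad\forall w\in\mathbb R^N.\tag{8}$$
Formula (3) yields it when $\|w\|=O(t)$. The point is that (8) is required for all $w$.

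**Lemma 4** *Let $B$ be a ball of radius 1, let $q\in\mathbb R^N$, and let $\varepsilon,\eta\in(0,1)$. There is $C>0$ such that, for every sufficiently small $t>0$, inequality (8) holds for all $u\in B$ outside a set (depending on $t$) of measure at most $6\eta$.*

*Proof* We first fix constants, none of which depends on $t$. Let $L$ be given by Lemma 3, and let $B'$ be the ball concentric with $B$ of radius $1+\sqrt\Lambda$. Choose $M\ge1$ so that
$$L^2\langle\varphi''(u)q,q\rangle\le M\tag{9}$$
on $B$ outside a set of measure at most $\eta$. Put $\lambda=\varepsilon/(4\Lambda LM)$. With $C_N$ from (5), choose $\beta\in(0,1/4]$ and then $\kappa>0$ so that
$$L(1+\sqrt\Lambda)^NC_N\beta^{1/4}/\lambda\le\eta,\qquad |B|\,L\kappa(2+|B'|)/\beta\le\eta.\tag{10}$$

Write $\mu=\partial_q^2\varphi=p\,dy+\mu_s$, where $\mu_s$ is singular. Take a continuous function $p_0$ on $B'$ and a compact null set $Z\subset B'$ with
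$$\int_{B'}|p-p_0|\le\kappa,\qquad\mu_s(B'\setminus Z)\le\kappa.$$
Finally, choose $\rho\in(0,1]$ so small that the closed $2\rho\sqrt\Lambda$-neighbourhood of $Z$ has measure at most $\eta$, and $p_0$ oscillates by at most $\kappa$ on sets of diameter at most $2\rho\sqrt\Lambda$. We will show that $C=1/\rho$ works.

Given $t$, apply Lemma 3 with $\delta=Mt^2$. By (3) and (9), for small $t$ and for $u\in B$ outside a set of measure at most $2\eta$, we have
$$D_u(Ltq)+\delta\rho^{-2}\|Ltq\|^2\le\delta,\qquad D_u(tq)\ge\tfrac12t^2\big(\langle Hq,q\rangle-\varepsilon\big).\tag{11}$$

Put $b_i=\operatorname{Var}(\mu-p_0(c_i)\,dy;W_i^*)$. By Lemma 3(a) and (b),
$$\sum_{i:\,W_i^*\cap Z=\emptyset}b_i\le L\kappa(2+|B'|),\qquad\sum_i|\det A_i|\le L(1+\sqrt\Lambda)^N.\tag{12}$$
Call $i$ *good* if $W_i^*\cap Z=\emptyset$ and $b_i\le\beta|\det A_i|$. By (10), (12) and the choice of $\rho$, the union of the $W_i$ with $i$ not good has measure at most $2\eta$.

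Set
$$\psi_i(y)=\frac{(\Phi-\ell_i)(c_i+A_iy)}{\Lambda\delta},\qquad e_i=tA_i^{-1}q.$$
For a suitable constant $a_i$, a change of variables gives
$$\operatorname{Var}(\partial^2_{e_i}\psi_i-a_i\,dy;B(0,4))=\frac{b_i}{\Lambda M|\det A_i|}.$$
Thus Lemma 2 applies to $\psi_i$ whenever $i$ is good and $\|e_i\|\le1$. At $u=c_i+A_iy$, the vector in (5) equals $A_i^T\xi(u)/(\Lambda\delta)$, where
$$\xi(u)=t\varphi''(u)q-\varphi'(u+tq)+\varphi'(u);$$
the quadratic part of $\Phi$ cancels. By (5), (10) and (12), after removing one more set of measure at most $\eta$, we have
$$\|A_i^T\xi(u)\|\le\Lambda\delta\lambda\tag{13}$$
whenever $u\in W_i$, $i$ is good and $\|e_i\|\le1$.

Together with the exceptional set of Lemma 3(c), the sets removed so far have measure at most $6\eta$. Let $u\in B$ lie outside them, and take $i$ from Lemma 3(c). Then $i$ is good, and the first inequality in (11) gives $\|e_i\|\le1$. Hence (13) holds.

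Let $w\in\mathbb R^N$ and put $k=1+2D_u(w)/\delta+2\|w\|/\rho$. By convexity,
$$D_u(w/k)+\delta\rho^{-2}\|w/k\|^2\le\delta/2+\delta/4,$$
so $\|A_i^{-1}w\|\le Lk$. Therefore
$$\langle\xi(u),w-tq\rangle\le\Lambda\delta\lambda(Lk+1)\le\frac\varepsilon{2M}\Big(\delta+D_u(w)+\frac{\delta\|w\|}\rho\Big).\tag{14}$$
The gradient of the convex function $D_u$ at $tq$ is $tHq-\xi(u)$. Consequently,
$$t\langle Hq,w\rangle\le D_u(w)+t^2\langle Hq,q\rangle-D_u(tq)+\langle\xi(u),w-tq\rangle.$$
Inserting (14), the second inequality in (11) and $\delta=Mt^2$, we obtain (8). □

**Proposition 1** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex. Almost every $u$ has the following property: for every $q\in\mathbb R^N$ and $\varepsilon\in(0,1)$ there are $C>0$ and a sequence $t_n\downarrow0$ such that (8) holds with $t=t_n$ for all $n$.*

*Proof* Fix a unit ball $B$, a rational $\varepsilon\in(0,1)$ and rational vectors $q_0,\dots,q_N$. Let $X$ consist of those $u\in B$ such that, for every $C\in\mathbb N$ and all sufficiently large $n$, inequality (8) with $t=1/n$ fails for at least one $q_j$. This set is measurable, because (8) may be tested on rational $w$.

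Inequality (8) remains true when $C$ is increased. Hence Lemma 4 and Fatou's lemma give $|X|\le6(N+1)\eta$ for every $\eta\in(0,1)$, and so $|X|=0$. We remove these sets for all rational data and for countably many balls covering $\mathbb R^N$.

Let $u$ be a remaining point satisfying (3), and let $q$ and $\varepsilon$ be arbitrary. Write $q$ as a convex combination of rational vectors $q_0,\dots,q_N$ with $\langle Hq_j,q_j\rangle\le\langle Hq,q\rangle+\varepsilon$. For a rational $\varepsilon'\in(0,\varepsilon/2]$, inequality (8) holds for all the $q_j$ with one constant $C$ and along one sequence $t_n$. The convex combination of these inequalities gives (8) for $q$ and $\varepsilon$. □

We can now prove the main theorem.

**Theorem 5** *Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For almost every $v\in\mathbb R^N$, the function $g=f_v$ has the following properties at every point $x$ where it is finite.*

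(a) *If $g''_E(x;h)\ge0$ for all $h\in S$, then $x$ is an isolated minimizer of order 2.*

(b) *If $x$ is a prox-regular stationary point, then $g$ is parabolically regular at $x$, and the following conditions are equivalent:*

- (i) *$x$ is a local minimizer of $g$;*
- (ii) *$x$ is an isolated minimizer of order 2 of $g$;*
- (iii) *$g''_B(x;h,z)\ge0$ for all $h\in S$ and $z\in\mathbb R^N$.*

(c) *If $x$ is a prox-regular stationary point and $g$ is strictly differentiable at $x$, then $g''_R(x;\cdot)=g''_E(x;\cdot)$, and* (i)–(iii) *are equivalent to*

- (iv) *$g''_R(x;h)\ge0$ for all $h\in S$.*

*Proof* We begin with the exceptional set. Let $r\in\mathbb N$, and let $B$ be a closed ball with rational centre and radius on which $f\not\equiv+\infty$. Put $F=f+\frac r2\|\cdot\|^2$ on $B$ and
$$\varphi(u)=\max_{y\in B}\{\langle u,y\rangle-F(y)\}.\tag{15}$$
The function $\varphi$ is finite and convex, and every maximizer in (15) belongs to $\partial\varphi(u)$.

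Let $\mathcal U$ be the set of those $u$ for which some $x\in B$ with $F(x)<+\infty$ satisfies
$$F(y)-F(x)-\langle u,y-x\rangle\ge\tfrac12\|y-x\|^2,\quad\forall y\in B.\tag{16}$$
The set $\mathcal U$ is closed. Adding two such inequalities gives $\langle u-u',x-x'\rangle\ge\|x-x'\|^2$. Thus $x=x(u)$ is a 1-Lipschitz function on $\mathcal U$.

Extend $V(u)=u-rx(u)$ to a Lipschitz mapping on $\mathbb R^N$. By (4), $V'(u)=I-r\varphi''(u)$ for almost every $u\in\mathcal U$. Let $\mathcal U_0$ consist of those $u\in\mathcal U$ at which (3), (4) or the property in Proposition 1 fails, or at which $I-r\varphi''(u)$ is singular. By the area formula [11, Sect. 3.3], $V(\mathcal U_0)$ is a null set. We take $v$ outside the union of these sets over all $B$ and $r$.

Under the assumption of (a) or (b), we have $g(y)\ge g(x)-c\|y-x\|^2$ near $x$ for some $c$. This follows from (2) or from Definition 2, respectively. Choose a small ball $B$ as above with $x$ in its interior, and put $u=v+rx$. Then
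$$F(y)-F(x)-\langle u,y-x\rangle=g(y)-g(x)+\tfrac r2\|y-x\|^2,\quad\forall y\in B.\tag{17}$$
So (16) holds for large $r$. Since $V(u)=v$, we have $u\in\mathcal U\setminus\mathcal U_0$ and $x=\varphi'(u)$. Put $H=\varphi''(u)$. By (15) and (17),
$$g(y)-g(x)+\tfrac r2\|y-x\|^2\ge\langle w,y-x\rangle-D_u(w)\tag{18}$$
for all $y\in B$ and all $w$. Equality holds when $y$ is a maximizer defining $\varphi(u+w)$.

We prove (a). Taking $y=x+th'$ and $w=tq$ in (18), we get
$$g''_E(x;h)+r\|h\|^2\ge\sup_q\{2\langle q,h\rangle-\langle Hq,q\rangle\}.$$
The supremum equals $\langle Hq,q\rangle$ if $h=Hq$, and $+\infty$ if $h$ is not in the range of $H$. On the other hand, by (4), the maximizers defining $\varphi(u+tq)$ have the form $x+tHq+o(t)$, and they give equality in (18). Hence
$$g''_E(x;h)=\begin{cases}\langle Hq,q\rangle-r\|h\|^2&\text{if }h=Hq,\\+\infty&\text{if }h\notin\operatorname{range}H.\end{cases}\tag{19}$$
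On the range of $H$ this is a quadratic form with eigenvalues $\alpha^{-1}-r$, where $\alpha$ runs through the positive eigenvalues of $H$. None of them vanishes, because $I-rH$ is invertible. So if $g''_E(x;\cdot)$ is nonnegative on $S$, it is positive there, and (2) proves (a).

We turn to (b). Since
$$\varphi(v+ry')=\tfrac r2\|y'\|^2-\min_{y\in B}\{g(y)+\tfrac r2\|y-y'\|^2\},$$
Theorem 4 allows us to choose $r$ so that, in addition, $\varphi$ is differentiable on some ball $B(u,\gamma)$ with $\gamma>0$. In view of (1) and (19), parabolic regularity needs to be checked only for $h=Hq$.

Fix $\varepsilon\in(0,1)$, take $C$ and $t_n$ from Proposition 1, and put
$$s_n=\frac{t_n}{1+\varepsilon},\qquad b=(1+\varepsilon)\big(\tfrac12\langle Hq,q\rangle+\varepsilon\big),\qquad C_1=2C+\frac{2b}\gamma.$$
Dividing (8) by $1+\varepsilon$, we see that
$$\Psi_n(w):=s_n\langle h,w\rangle-D_u(w)-C_1s_n^2\|w\|\le bs_n^2\Big(1-\frac{2\|w\|}\gamma\Big).$$
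As $\Psi_n(0)=0$, the concave function $\Psi_n$ attains its maximum at some $w_n$ with $\|w_n\|<\gamma$. The optimality condition at $w_n$ reads
$$y_n:=\varphi'(u+w_n)=x+s_nh-C_1s_n^2\zeta_n,$$
where $\|\zeta_n\|\le1$ and $\langle\zeta_n,w_n\rangle=\|w_n\|$.

Since $\partial\varphi(u+w_n)=\{y_n\}$, the point $y_n$ is the maximizer defining $\varphi(u+w_n)$. Equality in (18) gives
$$g(y_n)-g(x)+\tfrac r2\|y_n-x\|^2=\Psi_n(w_n)\le bs_n^2.$$
Along a subsequence, $-2C_1\zeta_n$ converges to some $z$, and therefore
$$g''_B(x;h,z)\le2b-r\|h\|^2.$$
By (19), the right-hand side tends to $g''_E(x;h)$ as $\varepsilon\downarrow0$. This proves parabolic regularity. Together with (a), it gives (iii)⇒(ii). The implications (ii)⇒(i)⇒(iii) are obvious.

Finally, under the assumption of (c), the strict derivative of $g$ at $x$ is zero. Thus
$$g(x+th+\tfrac12t^2z')-g(x+th)=o(t^2)$$
uniformly for bounded $z'$. Hence $g''_B(x;h,z)=g''_R(x;h)$ for every $z$, and (c) follows from (b). □

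Part (a) uses only Alexandrov's theorem and the area formula. For convex functions, the fact that the second subderivative is almost everywhere a quadratic form on a subspace goes back to Rockafellar [20]. Parts (b) and (c), which rest on Proposition 1, are the main contribution.

A differentiable weakly convex function is of class $C^1$, and condition (iv) forces its derivative at $x$ to vanish. So we obtain a generic answer to the problem from [14].

**Corollary 1** *Let $f:\mathbb R^N\to\mathbb R$ be differentiable and weakly convex. For almost every $v$, a point $x$ is an isolated minimizer of order 2 of $g=f_v$ if and only if $g''_R(x;h)\ge0$ for all $h\in S$.*

## 3 Comparisons and examples

We first compare Theorem 5 with the known conditions for the problem
$$\text{minimize }k_v(x)=k(x)-\langle v,x\rangle\quad\text{subject to}\quad G(x)\in K.\tag{20}$$
Here $K$ is a closed convex subset of a Banach space $Y$, and $k:\mathbb R^N\to\mathbb R$ and $G:\mathbb R^N\to Y$ are of class $C^2$. Conic and semi-infinite programs have this form.

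At a feasible point $x$, *Robinson's condition* means that $0\in\operatorname{int}(G(x)+G'(x)\mathbb R^N-K)$. A *multiplier* is a functional $y^*$ normal to $K$ at $G(x)$ with $k_v'(x)+G'(x)^*y^*=0$. The outer second-order tangent set is
$$T^2(h)=\Big\{w\in Y:\liminf_{t\downarrow0}t^{-2}\operatorname{dist}\big(G(x)+tG'(x)h+\tfrac12t^2w,K\big)=0\Big\}.$$
The classical necessary condition [7,9,16], in its primal form, requires that
$$G'(x)z+G''(x)(h,h)\in T^2(h)\quad\Longrightarrow\quad\langle k_v'(x),z\rangle+k''(x)(h,h)\ge0\tag{21}$$
for all $z\in\mathbb R^N$ and all $h\in S$ with $\langle k_v'(x),h\rangle=0$. Bonnans, Cominetti and Shapiro [6] obtained a matching sufficient condition with a strict inequality when $K$ is second-order regular. For almost every $v$, neither this regularity nor the strict inequality is needed.

**Corollary 2** *For almost every $v$, the following holds at every feasible point $x$ of* (20) *which satisfies Robinson's condition and has a multiplier. The point $x$ is a local minimizer if and only if* (21) *holds, and in that case it is an isolated minimizer of order 2 on the feasible set.*

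*Proof* Let $\Omega=G^{-1}(K)$. We apply Theorem 5 to the function $f$ equal to $k$ on $\Omega$ and to $+\infty$ elsewhere. The existence of a multiplier makes $x$ stationary for $g=f_v$. Robinson's condition implies
$$\operatorname{dist}(y,\Omega)\le c\operatorname{dist}(G(y),K)\tag{22}$$
for some $c$ and all $y$ near $x$ [7, Theorem 2.87].

Let $y,y'\in\Omega$ be near $x$ and let $0<s<1$. By (22), the convexity of $K$ and the smoothness of $G$,
$$\operatorname{dist}(y+s(y'-y),\Omega)\le c's\|y'-y\|^2.$$
Letting $s\downarrow0$, we get $\langle n,y'-y\rangle\le c'\|n\|\|y'-y\|^2$ for every Fréchet normal $n$ to $\Omega$ at $y$, and hence for every limiting normal. Thus $x$ is prox-regular.

By (22), the inclusion in (21) holds exactly when $x+t_nh+\frac12t_n^2z_n\in\Omega$ for some $t_n\downarrow0$ and $z_n\to z$. If it holds and $\langle k_v'(x),h\rangle=0$, then
$$g''_B(x;h,z)=\langle k_v'(x),z\rangle+k''(x)(h,h).$$
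In all other cases $g''_B(x;h,z)=+\infty$, since $x$ is stationary. So (21) is condition (iii) of Theorem 5. □

Next we consider the theorem of Ben-Tal and Zowe [5, Theorem 3.2], quoted as Theorem 1 in [3]. It assumes a stable gradient and the existence of positive second-order Peano derivatives. When these derivatives are finite, stability can generically be replaced by continuity. The proof combines Theorem 5(a) with a category argument of the kind used for first derivatives in [24].

**Proposition 2** *Let $f:\mathbb R^N\to\mathbb R$ be continuous. For almost every $v$, the function $g=f_v$ has the following property. If, for each $h\in S$,*
$$g(x+th)-g(x)=O(t^2)\ \text{ as }t\downarrow0\qquad\text{and}\qquad g''_R(x;h)\ge0,$$
*then $x$ is an isolated minimizer of order 2.*

*Proof* By Baire's theorem, for each such pair $(x,v)$ there are a rational vector $a$, a rational $s>0$ and $m\in\mathbb N$ with
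$$|f(x+th)-f(x)-t\langle v,h\rangle|\le mt^2,\quad\forall h\in B(a,2s),\ \forall t\in(0,1/m].\tag{23}$$
Fix $a,s,m$, and let $E$ be the set of all $x$ which satisfy (23) for some $v$.

Let $(x,v)$ and $(x',v')$ satisfy (23), and let $0<t\le1/m$ with $\|x-x'\|\le ts$. On $B(x+ta,ts)$, the two affine approximations of $f$ differ by at most $2mt^2$. Hence $\|v-v'\|\le2mt/s$, and $v=v(x)$ is a locally Lipschitz function on $E$. By Rademacher's theorem, almost every $x\in E$ satisfies $\operatorname{dist}(y,E)=o(\|y-x\|)$. The values $v(x)$ at the other points of $E$ form a null set. We exclude these sets for all $a,s,m$, together with the null set of Theorem 5.

Let $(x,v)$ be a remaining pair, and let $h_n\to h\in S$, $t_n\downarrow0$ and $\theta>0$. There are $x_n\in E$ with $x_n=x+t_nh-\theta t_na+o(t_n)$. For large $n$, both $x+t_nh$ and $x+t_nh_n$ lie in $x_n+\theta t_nB(a,2s)$. By (23) at $x_n$,
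$$|g(x+t_nh_n)-g(x+t_nh)|\le t_n\|v(x_n)-v\|\|h_n-h\|+2m\theta^2t_n^2=(2m\theta^2+o(1))t_n^2.$$
As $\theta$ is arbitrary, $g''_E(x;h)=g''_R(x;h)\ge0$, and Theorem 5(a) applies. □

The first example shows that the exceptional set in Theorem 5(b), (c) and in Corollary 1 may be nonempty.

*Example 1* Let $K=\{x\in\mathbb R^2:x_2\ge|x_1|^{3/2}\}$, a standard set without second-order regularity, and put
$$g(x)=\operatorname{dist}(x,K)^{5/4}+x_2^2-|x_1|^{5/2}.$$
This function is $C^1$ and weakly convex. If $h_2\ne0$, then $g''_B(0;h,z)\ge2h_2^2$. If $h=(\pm1,0)$, the first term has order $t^{15/8}$ along the parabolas, so $g''_B(0;h,z)=+\infty$. Thus the origin passes the tests along rays and parabolas with strict inequalities. Nevertheless, on the boundary of $K$ we have $g(x)=|x_1|^3-|x_1|^{5/2}<0$ for small $x\ne0$.

Without differentiability, rays cannot replace parabolas, even generically.

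*Example 2* The function $f(x)=|x_2-x_1^2|-\frac12x_1^2$ is weakly convex. For $|v_2|<\frac12$ put $x_1=-v_1/(1+2v_2)$ and $x_2=x_1^2$. With $s=y_2-y_1^2$,
$$f_v(y)-f_v(x)=|s|-v_2s-(v_2+\tfrac12)(y_1-x_1)^2.$$
On the tangent line to the curve $s=0$ at $x$, this equals $\frac12(y_1-x_1)^2$. On all other rays from $x$ it grows linearly. Yet it is negative at every other point of the curve $s=0$. So the test along rays fails for an open set of vectors $v$.

The last example shows that prox-regularity cannot be removed from Theorem 5(b), (c), even for $C^1$ functions. It also shows that the bound $O(t^2)$ cannot be removed from Proposition 2.

*Example 3* Let $c$ be the Cantor function, extended by constants to $\mathbb R$, and put
$$f_0(y)=y_1^2+\int_0^{y_2}c(s)\,ds.$$
Let $P_n$ consist of the points $(j6^{-n/2},m)$, where $j\in\mathbb Z$ and $m$ is the midpoint of a gap of length $3^{-n}$ in the Cantor set. Take a smooth $\omega:\mathbb R^2\to[0,1]$ supported in $B(0,1)$ with $\omega(0)=1$, and set
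$$b_n(y)=8\cdot6^{-n}\sum_{a\in P_n}\omega\big(4\cdot3^n(y-a)\big),\qquad b=\sum_{n\ge1}b_n,\qquad f=f_0-b.$$
All the bumps have disjoint supports and $\sup\|b_n'\|=O(2^{-n})$. Hence $f$ is of class $C^1$.

For $v\in\mathbb R\times(0,1)$, put $x_1=v_1/2$ and choose $x_2$ in the Cantor set with $c(x_2)=v_2$. Then $x$ is stationary for $g=f_v$, and $g(y)-g(x)=Q(y)-b(y)$, where
$$Q(y)=(y_1-x_1)^2+\int_{x_2}^{y_2}(c(s)-v_2)\,ds.$$

The point $x$ is not a local minimizer. Indeed, consider the interval of length $3^{1-n}$ in the Cantor construction which contains $x_2$. Choose $a_n\in P_n$ whose second coordinate is the midpoint of this interval and whose first coordinate is nearest to $x_1$. Then $a_n\to x$ and $Q(a_n)\le7\cdot6^{-n}<b(a_n)$.

By the Borel–Cantelli lemma, for almost every $v\in\mathbb R\times(0,1)$ and all large $n$,
$$\operatorname{dist}(x_1,6^{-n/2}\mathbb Z)\ge6^{-n/2}/n^2,\qquad\operatorname{dist}(v_2,2^{-n}\mathbb Z)\ge2^{-n}/n^2.$$
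The second inequality gives $|c(s)-v_2|\ge2^{-n}/n^2$ whenever $|s-x_2|\ge3^{-n}$. Since $3^{5/3}>6$, it follows that, near $x$,
$$Q(y)\ge(y_1-x_1)^2+|y_2-x_2|^{5/3}\ge\|y-x\|^2.\tag{24}$$

Now let $y\to x$ with $b(y)>Q(y)/2$. Then $y$ lies in the support of some $b_n$, where $n\to\infty$, and $Q(y)\le16\cdot6^{-n}$. Hence
$$6^{-n/2}/n^2-3^{-n}\le|y_1-x_1|\le4\cdot6^{-n/2},\qquad3^{-n}/4\le|y_2-x_2|\le(16\cdot6^{-n})^{3/5}.$$
Consequently,
$$\frac{|y_2-x_2|}{\|y-x\|}\to0,\qquad\frac{|y_2-x_2|}{\|y-x\|^2}\to\infty.$$
For $y=x+th+O(t^2)$ with $h\in S$, the first relation forces $h_2=0$, and then the second fails. So along every parabola we eventually have $g(y)-g(x)\ge Q(y)/2$.

By (24) and (1), $g''_B(x;h,z)\ge1$ and $g''_R(x;h)\ge1$ for all $h\in S$ and all $z$. Both tests therefore accept a point which is not a local minimizer, for almost every $v\in\mathbb R\times(0,1)$.

The convex $C^1$ function $f_0$ of Example 3 also shows how Theorem 5 differs from Theorems 1 and 2. By (24), for almost every $v\in\mathbb R\times(0,1)$, the function $f_0-\langle v,\cdot\rangle$ is not ℓ-stable at its minimizer. It has no identifiable manifold there either, since for a $C^1$ function such a manifold would be a neighbourhood on which the function is $C^2$. Nor can Alberti's theorem [1] on the $C^2$-rectifiability of singular sets of convex functions take the place of Proposition 1, because it concerns points of nondifferentiability.

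On the other hand, Theorem 1 needs no perturbation, so it is not contained in Theorem 5. We also note that Proposition 1 provides only a sequence $t_n\downarrow0$. Our results thus concern lower derivatives, as in [3], and outer second-order tangent sets. We do not claim that the corresponding limits along rays or parabolas exist.
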